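# Lower Bounds for Distributed Classification with Real-Valued Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold labelled examples and wish to learn from their union. Kane, Livni, Moran and Yehudayoff charged them one unit for each example or bit they send. We let them send real numbers of infinite precision, computed from a whole input by arithmetic, comparisons, exponentials and exact optimization. Bits are free.

We prove that learning half-spaces in $\mathbb R^d$ to error $\epsilon$ requires $\Omega(d\log(1/\epsilon))$ such messages, even for randomized improper protocols. The same bound holds for examples in the original model. There it replaces $\tilde\Omega(d+\log(1/\epsilon))$ and shows that boosting is optimal up to a constant factor.

We also show that planar convex set disjointness needs $\Theta(\log n)$ real messages, and that agnostic learning needs $\Omega(1/\epsilon)$ messages on noiseless samples. The latter answers a question of Kane et al. Finally, we give a problem whose answer can always be certified by two real numbers but which needs linear communication.

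All these bounds follow from one simulation theorem, which turns a protocol with real messages into a comparison algorithm with no increase in cost.

## 1 Introduction

A lower bound on communication applies only to the messages that its model allows. In Yao's model they are bits [Yao79], and in Abelson's model they are real functions of real inputs [Abe80]. For learning over infinite domains, Kane, Livni, Moran and Yehudayoff [KLMY19] proposed a model between the two, in which a party may send a bit or one of its examples. Boosting then learns half-spaces with $O(d\log(1/\epsilon))$ examples, and they proved that $\tilde\Omega(d+\log(1/\epsilon))$ are necessary.

Distributed learners often send other things, such as averages, gradients, or the weights of a locally trained model. A single such number depends on all of the sender's examples. Can these messages remove the $\log(1/\epsilon)$ factor?

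The proofs in [KLMY19] do not address this question. They restrict the inputs to a finite domain and count bits, and on a finite domain one real number describes an entire input. Nor is it enough to bound the size of certificates: two planar convex hulls are shown to meet by one point, and to be disjoint by one line.

We show that the factor cannot be removed. Our results include the following.

- **Realizable learning.** Half-spaces in $\mathbb R^d$ require $\Omega(d\log(1/\epsilon))$ real messages, and as many examples in the model of [KLMY19] (Theorem 1). Convex $k$-gons in the plane require $\Theta(k\log(1/\epsilon))$ real messages (Corollary 2).
- **Agnostic learning.** Thresholds require $\Omega(1/\epsilon)$ messages even if no point occurs twice in the input (Theorem 3).
- **Decision problems.** Convex set disjointness requires $\Omega(d\log(n/d))$ real messages (Theorem 4). The identity $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$ fails for real protocols, with a constant-versus-linear gap (Theorem 5).

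The main tool is Theorem 7. Roughly, it says that when the input numbers have very different magnitudes, a real message can locate only one number that the receiver does not already hold.

**Related work.** The boosting protocols are from [BBFM12, DPSV12]. Braverman, Kol, Moran and Saxena [BKMS19] proved that learning half-spaces and convex set disjointness need $\Omega(d\log(n/d))$ *bits* on suitable $n$-point domains. An example there is worth $\log n$ bits, so this gives at most $\Omega(d)$ examples, and nothing for real messages. See [AKZ19, VWW20] for other bit bounds. Our hard instances use the tree-like nesting of [KLMY19] and, as in [BKMS19], several independent planar instances.

Communication with real messages was developed in [Abe80, LT91, LT93, Gri08] and recently in [BDH+26]. These works mostly analyze derivatives near a point of the input space. Near a planar input in general position, however, only a bounded number of points affect whether the hulls meet. We know of no earlier superconstant bound for this problem with real messages.

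Making an algorithm comparison-based through Ramsey's theorem is an old idea [Yao81, MSM85]. It was applied to o-minimal structures in database theory [BDLW98]. Lemma 12 below is a version of the lexicographic theorem of Fishburn and Graham [FG93], and Lemma 13 is a version of the fact that o-minimal structures are dp-minimal [DGL11]. We prove both. The new step is to use them to simulate an interactive protocol whose messages combine arbitrarily many input numbers.

## 2 Model and Main Results

### 2.1 Communication Model

Real messages must be restricted somehow, since interleaving digits packs any input into one number. Call a function **tame** if its graph is defined by a first-order formula over $\mathbb R$ using $+,\cdot,<,\exp$ and real constants. Examples include logistic gradients, maximum-margin separators, eigenvalues, and neural networks with ReLU or sigmoid gates. There is no bound on the size of the formula. The proofs work in any o-minimal expansion of the real field (Appendix A).

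**Real protocols.** A real protocol is a finite rooted tree whose internal nodes are owned by Alice or Bob.

- At a *bit node*, the owner chooses one of two children.
- At a *real node*, which has one child, the owner sends a real number.

The choice or the number is a tame function of the owner's input and the earlier real messages. Leaves carry outputs. The **cost** is the largest number of real nodes on a root-to-leaf path. Different input sizes may use unrelated protocols.

A *randomized* real protocol of cost $c$ is a distribution over real protocols of cost at most $c$. On each fixed input its output must be measurable, and correct with probability at least $2/3$.

**Example protocols.** An example protocol is a finite tree of the same kind, with two changes. The functions at bit nodes are arbitrary, and every other internal node transmits a specified example of its owner. The cost counts only examples.

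At each input size, these protocols include those of [KLMY19], since free bits can announce who speaks and which example is sent. As in that paper, they are deterministic.

### 2.2 Search/learning Problems

Let $L_S(f)$ be the fraction of the joint sample $S$ that $f$ misclassifies. A protocol *learns $\mathcal H$ to error $\epsilon$* if it outputs a hypothesis $g$ with
$$L_S(g)\le\min_{f\in\mathcal H}L_S(f)+\epsilon .$$
In the *realizable* case the minimum is promised to be zero. The hypothesis is determined by the transcript and need not belong to $\mathcal H$. In a real protocol, $g(x)$ is, at each leaf, a tame function of $x$ and the messages.

**Theorem 1 (Realizable case – lower bound).** *Let $d\ge2$ and $\epsilon\le1/8$. Every randomized real protocol, and every example protocol, that learns half-spaces in $\mathbb R^d$ to error $\epsilon$ in the realizable case has cost $\Omega(d\log(1/\epsilon))$. This holds even if every point has at most three nonzero coordinates.*

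Boosting learns any class of VC dimension $d$ with $O(d\log(1/\epsilon))$ examples [BBFM12, DPSV12, KLMY19]. So the bound for example protocols is tight in both parameters together.

For semialgebraic classes boosting is also a real protocol: it makes finitely many semialgebraic tests and sends examples coordinate by coordinate. Hence the bound for real protocols is tight in fixed dimension, and in all dimensions for sparse points. For dense points a factor of $d$ remains between the bounds. For the following class there is no such gap.

**Corollary 2 (Convex polygons).** *For $\epsilon\le1/8$, the optimal cost of a real protocol, deterministic or randomized, that learns intersections of $k$ half-planes in the realizable case is $\Theta(k\log(1/\epsilon))$.*

**Noiseless samples.** The agnostic lower bound of [KLMY19] uses points that appear with both labels. The authors asked whether every VC class can be learned with $o(1/\epsilon)$ communication when this is excluded. The answer is negative.

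**Theorem 3 (Noiseless agnostic case – lower bound).** *Let $\epsilon\le1/4$. Every randomized real protocol, and every example protocol, that learns thresholds on $\mathbb R$ to error $\epsilon$ has cost $\Omega(1/\epsilon)$. This holds even for samples of $O(1/\epsilon^2)$ distinct points.*

### 2.3 Decision Problems

In *convex set disjointness*, Alice and Bob hold sets $X,Y\subset\mathbb R^d$ of at most $n$ points each. They must decide whether the convex hulls meet.

**Theorem 4 (Convex set disjointness – lower bound).** *Let $d\ge2$ and $n\ge2d$. Every randomized real protocol, and every example protocol, for convex set disjointness has cost $\Omega(d\log(n/d))$. This holds under the promise that either the hulls are disjoint or $X\cap Y\ne\emptyset$.*

In fixed dimension this matches the $O(\log n)$ protocol of [KLMY19].

A *certificate* for an output is a list of real numbers that each party checks against its own input by a tame test. Inputs with that output must have a certificate that both parties accept, and other inputs must have none.

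**Theorem 5 (Short certificates, linear communication).** *For every $h$ there is a total semialgebraic function $\Phi:\mathbb R^{2h}\times\mathbb R^{2h}\to\{0,1\}$ for which both outputs have certificates of length two, and every randomized real protocol has cost at least $h/2-\sqrt h$.*

The simulation also gives a lifting theorem in the sense of [RM99, GPW17], which loses not even a constant factor.

**Theorem 6 (Exact lifting).** *Let $f$ be a possibly partial Boolean function on $\{0,1\}^n$. Consider computing*
$$f\bigl(1[a_1>b_1],\dots,1[a_n>b_n]\bigr),$$
*where Alice holds $a\in\mathbb R^n$ and Bob holds $b\in\mathbb R^n$. The optimal deterministic and randomized costs of real protocols for this problem equal the deterministic and randomized query complexities of $f$, respectively.*

## 3 Proof Techniques Overview

This section states the tools. Appendices B and C derive the theorems from them, and Appendices D and E prove them.

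### 3.1 From Real Messages to Probes

Suppose the inputs are strictly increasing vectors $a\in\mathbb R^N$ and $b\in\mathbb R^{N'}$. Their **pattern** is the array $(\operatorname{sign}(a_i-b_j))_{i,j}$. The input is **$L$-spread** if all entries are at least $L$, and any two unequal entries differ by a factor of at least $L$.

A **probe algorithm** is a decision tree that examines an unknown pattern. Probing $a_i$ returns row $i$, and probing $b_j$ returns column $j$. A probe is **tied** if its answer contains a zero, meaning that both parties hold the probed number. The **cost** is the largest number of *untied* probes in a run.

Let $P$ be a pattern with $s$ distinct values, and let $P(t_1,\dots,t_s)$ be the input with pattern $P$ and values $t_1<\dots<t_s$. For a real protocol $\Pi$ with constant labels at its leaves, define
$$\Pi(P)=\lim_{t_1\to\infty}\cdots\lim_{t_s\to\infty}\Pi\bigl(P(t_1,\dots,t_s)\bigr).$$
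These limits exist, because a tame function of one variable with finite range is eventually constant.

**Theorem 7 (Simulation).** *For every deterministic real protocol $\Pi$ of cost $c$, there is a probe algorithm of cost at most $c$ that outputs $\Pi(P)$ on every pattern $P$.*

To see the idea, suppose Alice sends $a_1+1/a_2$. This tells Bob where $a_1$ lies among his numbers. It does not locate $a_2$, since a change in $a_2$ can be absorbed by a tiny change in $a_1$. If Bob also holds $a_1$, he can subtract it and locate $a_2$. This is why tied probes must be free.

In general, every nonconstant message has one dominant input number, and the algorithm probes it. If the probe is tied, that number becomes public and the step is repeated. Otherwise that number is used from then on to absorb changes in the others, so that the message keeps its exact value.

We apply the theorem in the following form.

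**Corollary 8.** *Let $\Pi$ be a randomized real protocol of cost $c$ with outputs in a finite set. Let $\mu$ be a distribution on patterns, and fix a set of correct outputs for each pattern. Suppose that, for some $L$, the protocol is correct with probability at least $2/3$ on every $L$-spread input whose pattern is in the support of $\mu$. Then some probe algorithm of cost at most $c$ satisfies:*

*(i) It is correct with probability at least $2/3$ over $\mu$.*

*(ii) On every pattern $P$, it returns an output that $\Pi$ can produce on some input with pattern $P$.*

Example protocols have a simpler simulation.

**Lemma 9.** *Run an example protocol $\Pi$ on samples built from $a$ and $b$, where each example is a function of a fixed set of its owner's numbers. For every $L$ there is a probe algorithm that follows a path in $\Pi$ and probes only numbers on which the transmitted examples depend. On every pattern $P$, it returns the output of $\Pi$ on some $L$-spread input with pattern $P$.*

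### 3.2 Convex Set Disjointness

In this subsection $n=2^h$. Take a complete binary tree whose leaves are $0,\dots,n-1$ from left to right. An internal node $u$ has children $u0$ and $u1$. Let $c_u$ be the half-integer between the leaves below $u0$ and those below $u1$.

Alice holds two *slopes* $a_{u0},a_{u1}$ at each internal node $u$, and an *offset* $a'_x$ at each leaf $x$. Her points are $(x,\alpha(x))$, where
$$\alpha(x)=a'_x+\sum_{(u,v)}a_v\,(x-c_u).\tag{1}$$
The sum runs over the parent–child pairs on the path from the root to $x$. Bob forms points $(x,\beta(x))$ in the same way from numbers $b_v,b'_x$.

Given a *marked* leaf, arrange the four slopes at $u$ as follows:
$$
\begin{array}{ll}
b_{u1}<b_{u0}=a_{u0}<a_{u1}&\text{if the marked leaf is below }u0,\\
a_{u0}<a_{u1}=b_{u1}<b_{u0}&\text{if the marked leaf is below }u1,\\
a_{u0}<a_{u1}<b_{u1}<b_{u0}&\text{otherwise.}
\end{array}\tag{2}
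$$
A leaf counts as being below itself. In all three cases Alice's graph bends upward at $c_u$ and Bob's bends downward. On the marked path, their slopes agree on the side of the marked leaf.

**Lemma 10 (Separation).** *Let $z$ be the marked leaf. Suppose that at each node on the path to $z$, the slopes are positive and arranged as in (2), and unequal ones differ by a factor of at least $2$. Suppose also that they are at least $10n^2$ times the absolute value of every deeper slope and every offset. Then there is an affine function $\ell$ such that*
$$\beta(x)<\ell(x)<\alpha(x)\quad(x\ne z),\qquad \alpha(z)-\ell(z)=\ell(z)-\beta(z)=\frac{a'_z-b'_z}{2}.$$

Now take $k$ trees, with marked leaves $z=(z_1,\dots,z_k)$. Let the numbers at different nodes occupy disjoint ranges, in a fixed order in which deeper nodes get smaller numbers. We use two kinds of patterns.

- In $P_z$, the slopes follow (2), and $b'_x<a'_x$ at every leaf.
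- The pattern $P_{z,j}$ is the same, except that the two offsets at the marked leaf of tree $j$ are equal.

Each party's own numbers have the same order in all these patterns, so we may list them as increasing vectors.

Map the point $(x,y)$ of tree $j$ to the vector in $(\mathbb R^3)^k$ with $(x,y,1)$ in block $j$ and zeros elsewhere. The third coordinates of the blocks sum to $1$. We may therefore delete the last coordinate and work in $\mathbb R^{3k-1}$, and any $k$ affine functions on the $k$ planes still extend to one affine function. For $10n^2$-spread inputs, Lemma 10 and (1) give:

- With pattern $P_z$, a hyperplane strictly separates Alice's points from Bob's.
- With pattern $P_{z,j}$, the two points at the marked leaf of tree $j$ coincide. This holds even if the input is not spread.

A run on $P_z$ **finds** tree $j$ if it probes an offset at the marked leaf of that tree. If it does not, the run on $P_{z,j}$ is identical.

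**Lemma 11 (Search).** *Suppose a probe algorithm makes at most $c$ untied probes on each $P_z$, and finds at least $k/3$ trees in expectation for uniform $z$. Then $c\ge kh/72$.*

## 4 Discussion and Future Research

### 4.1 P versus NP ∩ coNP

Short certificates for both answers yield an efficient protocol in Yao's model [AUY83], and for realizability problems in the example model [KLMY19]. Kane et al. asked whether one principle explains both facts. By Theorem 5, no such principle extends to general problems with real messages.

The closest precedent is due to Luo and Tsitsiklis [LT91]. They proved a linear lower bound for computing a root of a polynomial with smooth messages, a problem for which Abelson's method gives only a constant. Theorem 5 concerns a Boolean function, and it allows branching and randomization.

### 4.2 Open Questions

**Dense half-spaces.** With real messages, the cost of learning half-spaces lies between $\Omega(d\log(1/\epsilon))$ and $O(d^2\log(1/\epsilon))$. We have not closed this gap. The dependence on $d$ in Theorem 4 may also be improvable.

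**A dichotomy for tame classes.** Is the realizability problem of every tame class with infinite coVC dimension hard for real protocols? The reduction in [KLMY19] uses a single finite sample, which free bits make trivial.

## A Technical Background

An ordered structure is *o-minimal* if every definable subset of the line is a finite union of points and intervals. The real field with exponentiation is o-minimal [Wil96].

An *elementary extension* $R^*$ is a larger structure that satisfies the same first-order sentences with real parameters. It is again o-minimal [KPS86]. A real protocol can be run on inputs from $R^*$ by using the same formulas.

For $M\subseteq R^*$, let $\operatorname{dcl}(M)$ be the set of elements definable with parameters from $M$. Write $u\equiv_Mv$ if the tuples $u,v$ satisfy the same formulas with parameters from $M$. We use two facts.

**(O1)** If two elements compare in the same way with every element of $\operatorname{dcl}(M)$, they satisfy the same formulas over $M$. Indeed, the boundary points of an $M$-definable subset of the line belong to $\operatorname{dcl}(M)$.

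**(O2) Exchange** [PS86]. If $m\in\operatorname{dcl}(M\cup\{x\})\setminus\operatorname{dcl}(M)$, then $x\in\operatorname{dcl}(M\cup\{m\})$.

Write $\forall^\infty t$ for "for all sufficiently large $t$". We fix $R^*$ and elements $(e_q)_{q\in\mathbb Q}$ of it such that, for all $q_1<\dots<q_s$ and every formula $\varphi$ over $\mathbb R$,
$$\varphi(e_{q_1},\dots,e_{q_s})\text{ holds in }R^*\iff\forall^\infty t_1\cdots\forall^\infty t_s\;\varphi(t_1,\dots,t_s)\text{ holds in }\mathbb R.\tag{3}$$
They exist by the compactness theorem. By o-minimality, the right side holds for exactly one of $\varphi,\neg\varphi$. Any finitely many of the resulting requirements are met by a real sequence that grows fast enough.

## B Search Problems: Proofs

### B.1 Proof of Theorem 1

Use the construction of Section 3.2 with
$$k=\lfloor(d+1)/3\rfloor,\qquad h=\lfloor\log_2(1/(4\epsilon))\rfloor,\qquad n=2^h.$$
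Label Alice's points positive and Bob's negative. After the learning protocol ends, let the parties announce, with free bits, the labels that its hypothesis gives to their points. This list of $2kn$ labels is the new output. Call it correct if it has at most $k/2$ mistakes.

Every $10n^2$-spread input with pattern $P_z$ is realizable, and $2kn\epsilon\le k/2$. So for a randomized real protocol of cost $c$, Corollary 8 applies with $\mu$ uniform on the patterns $P_z$.

Suppose the resulting algorithm does not find tree $j$ on $P_z$. It then gives the same output on $P_{z,j}$. There the two points at the marked leaf coincide, so by (ii) the output gives them the same label. One of these two labels is a mistake.

A correct run therefore finds at least $k/2$ trees. By (i), at least $k/3$ trees are found in expectation. Lemma 11 gives
$$c\ge kh/72=\Omega(d\log(1/\epsilon)).$$

For an example protocol, use Lemma 9 instead. An example depends on the slopes along one root-to-leaf path and on one offset. Probe these from the root down, and stop at the first untied probe.

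On the patterns $P_z$ and $P_{z,j}$, an untied slope $a_v$ or $b_v$ shows that $v$ is off the marked path. The answers for the remaining numbers are then known without probing. Thus each example costs at most one untied probe on these patterns, and the argument above applies unchanged. ∎

### B.2 Proof of Corollary 2

The class has VC dimension $2k+1$, and each point consists of two numbers. Boosting gives the upper bound.

For the lower bound, use $k$ trees with $h$ and $n$ as in B.1. Give both parties one more number $T$, equal for both and larger than all the others. Probes to $T$ have a fixed answer and can be omitted.

Let $t_j(X)=X^2-(X-4nj)^2$, which is an affine function of $X$. Place the point $(x,y)$ of tree $j$ at
$$\bigl(4nj+x,\ t_j(4nj+x)+y/T\bigr).$$
Let $\ell_j$ be the function that Lemma 10 gives for tree $j$, and put
$$\lambda_j(X)=t_j(X)+\ell_j(X-4nj)/T.$$
With pattern $P_z$, Alice's points of tree $j$ lie above the graph of $\lambda_j$, and Bob's lie below it.

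For $i\ne j$ we have $t_j-t_i\ge8n^2$ on the horizontal range of tree $j$. If the input is $L$-spread and $L$ is large enough in terms of $n$ and $k$, every term divided by $T$ has absolute value at most $1$ on all these ranges. Hence Alice's points lie above all $k$ lines, and the sample is realizable. The rest of B.1 applies. ∎

### B.3 Proof of Theorem 3

Let $K=\lfloor1/(4\epsilon)\rfloor$ and $m=2K$. Alice holds $Km$ positive points $a_i$, and Bob holds $Km$ negative points $b_i$. We use alternating labels to imitate noise, in the spirit of [BU14].

Let $Q_0$ be the pattern $a_1<b_1<a_2<b_2<\cdots$, divided into $K$ consecutive blocks of $m$ pairs. For $1\le j\le K$, let $Q_j$ differ from $Q_0$ only in block $j$, where all of Bob's points precede all of Alice's. No point is repeated in these patterns.

As before, the output lists the labels given by the hypothesis. Its *advantage* is the number of Alice's points labelled positive, minus the number of Bob's points labelled positive. The number of mistakes is $Km$ minus the advantage.

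On $Q_j$, a threshold in the middle of block $j$ has advantage $m$. A successful learner therefore has advantage at least $m-2Km\epsilon\ge K$. Call such outputs correct.

Suppose the cost is $c<2K/3$. Apply Corollary 8 with $\mu$ uniform on $Q_1,\dots,Q_K$, or Lemma 9 for an example protocol. On $Q_0$ the algorithm makes at most $c$ probes.

Tying every pair $a_i,b_i$ in which neither number was probed changes no answer. The output must therefore give equal labels within each such pair, so its advantage is at most $c<K$. The algorithm gives this same output on $Q_j$ whenever block $j$ was not probed. Its success probability is thus at most $c/K<2/3$, a contradiction. ∎

## C Decision Problems: Proofs

### C.1 Proof of Theorem 4

Use $k=\lfloor(d+1)/3\rfloor$ trees of depth $h=\lfloor\log_2(n/k)\rfloor$. Let $\mu$ choose $z$ and $j$ uniformly, and then choose $P_z$ or $P_{z,j}$ with equal probability. On sufficiently spread inputs, the hulls are disjoint in the first case and the sets share a point in the second.

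Obtain a probe algorithm from Corollary 8, or from Lemma 9 as in B.1. If it does not find tree $j$ on $P_z$, it errs on one of $P_z,P_{z,j}$. Let $Z$ be the number of trees found on $P_z$. Then
$$\frac23\le\frac12+\frac{\mathbb EZ}{2k}.$$
So $\mathbb EZ\ge k/3$, and Lemma 11 gives cost at least $kh/72=\Omega(d\log(n/d))$. ∎

### C.2 Proof of Theorem 5

Take one tree of depth $h$. Each party uses the same two slopes at all nodes of a given depth, so its input consists of $2h$ numbers. Set $b'_x=0$. Set $a'_x=1$ if $x$ has an even number of binary ones, and $a'_x=-1$ otherwise.

Let $K_a$ be the set of points on or vertically above the convex hull of Alice's points. Let $K_b$ be the set of points on or vertically below the convex hull of Bob's. Define $\Phi=1$ if and only if $K_a\cap K_b\ne\emptyset$.

A common point certifies $\Phi=1$. If $\Phi=0$, the two closed polyhedra are strictly separated by a line. This line is not vertical, because they have the same horizontal projection. Its slope and intercept certify $\Phi=0$.

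For the lower bound, choose a leaf $z$ uniformly. At each depth, arrange the slopes by the first or second line of (2), according to the corresponding bit of $z$. Give deeper levels smaller numbers, and consider $10\cdot4^h$-spread inputs.

If $z$ has even parity, Lemma 10 separates $K_a$ from $K_b$. If it has odd parity, then $\alpha(z)<\beta(z)$, so the two sets meet. By Corollary 8, a protocol of cost $c$ gives a probe algorithm of cost at most $c$ that computes the parity of $z$ with probability at least $2/3$.

A run that omits a level is correct with conditional probability $1/2$. So the algorithm probes all $h$ levels with probability at least $1/3$. Given the earlier answers, the first probe at a level is untied with probability exactly $1/2$. Hence
$$\Pr[\operatorname{Bin}(h,1/2)\le c]\ge1/3 .$$
Chebyshev's inequality gives $c\ge h/2-\sqrt h$. ∎

### C.3 Proof of Theorem 6

To simulate a query to bit $i$, Alice sends $a_i$ and Bob replies with a free bit.

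Conversely, consider the patterns without ties in which $\max(a_i,b_i)<\min(a_{i+1},b_{i+1})$ for all $i$. They correspond to the strings in $\{0,1\}^n$. Every probe reads one bit and costs one unit. Theorem 7 gives the deterministic bound. Corollary 8 and Yao's minimax principle for decision trees give the randomized bound. ∎

## D Lower Bound for Convex Set Disjointness

### D.1 Proof of Lemma 10

Define
$$\ell(x)=\frac{a'_z+b'_z}{2}+\sum_{(u,v)}a_v\,(x-c_u),$$
where the sum runs over the path to $z$. On this path $a_v=b_v$, which gives the identities at $z$.

Let $x\ne z$. Suppose the two paths split at $u$, with child $v$ toward $z$ and child $v'$ toward $x$. In $\alpha(x)-\ell(x)$, the terms above $u$ cancel, and the term at $u$ is
$$(a_{v'}-a_v)(x-c_u).$$
Its two factors have the same sign, because $a_{u0}<a_{u1}$. With $m=\max(a_v,a_{v'})$, the product is at least $(m/2)(1/2)=m/4$.

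At most $2h\le2n$ other terms remain, each of absolute value at most $n\cdot m/(10n^2)$. Their total is at most $m/5$, so $\alpha(x)>\ell(x)$.

Writing $\ell$ in terms of Bob's slopes and using $b_{u0}>b_{u1}$ gives $\beta(x)<\ell(x)$ in the same way. ∎

### D.2 Proof of Lemma 11

Restrict the decision tree to the patterns $P_z$. We may assume that no number is probed twice. By (2), a probe has at most one tied answer and at most two untied answers. A run has at most $2kh$ tied probes.

Give a tied answer weight $2^{-1/8}$ and an untied answer weight $2^{-5}$. Give a run the product of the weights of its answers. Since $2^{-1/8}+2\cdot2^{-5}<1$, the weights of all runs sum to at most $1$. Each run has weight at least $2^{-kh/4-5c}$, so there are at most $2^{kh/4+5c}$ runs.

Fix a run. It probes offsets at no more than $c$ leaves, because those probes are untied. For any subset $W$ of these leaves, the probability that all leaves of $W$ are marked is at most $2^{-h|W|}$.

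Let $Z$ be the number of trees found. Summing over the run, and over the set $W$ of probed leaves that are marked, gives
$$\mathbb E\,2^{hZ}\le\sum_{\text{runs}}\ \sum_W2^{h|W|}\,2^{-h|W|}\le2^{kh/4+6c}.$$
By Jensen's inequality, $kh/3\le h\,\mathbb EZ\le kh/4+6c$. Thus $c\ge kh/72$. ∎

## E The Simulation Theorem

### E.1 One Message

For a finite set $C\subset\mathbb Q$, let $\Gamma_C$ be the group of increasing bijections of $\mathbb Q$ that fix every element of $C$. Two tuples lie in the same $\Gamma_C$-orbit exactly when their entries have the same order relations with each other and with $C$. For a tuple $s$, write $e_s=(e_{s_1},e_{s_2},\dots)$.

Let $\mathbb R\subseteq M\subseteq R^*$. Call $(M,C)$ **homogeneous** if
$$e_s\equiv_Me_{\sigma s}\qquad\text{for every tuple }s\text{ from }\mathbb Q\setminus C\text{ and every }\sigma\in\Gamma_C.$$
By (3), the pair $(\mathbb R,\emptyset)$ is homogeneous.

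Fix a homogeneous pair $(M,C)$ and a $\Gamma_C$-orbit $A$ of increasing tuples. Position $j$ is *free* if $q_j\notin C$ for $q\in A$. For an $M$-definable function $f$, write $f[q]$ for $f$ applied to the elements $e_{q_j}$ at the free positions.

Call $q,q'\in A$ *close* if $\max(q_j,q'_j)<\min(q_{j+1},q'_{j+1})$ for all $j$. Any two tuples in $A$ are joined by a chain of close pairs: take small rational steps along the segment between them.

**Lemma 12 (A dominant position).** *If $f[q]$ is not constant on $A$, there are a free position $i$ and a sign $\eta\in\{\pm1\}$ such that $\eta f[q]<\eta f[q']$ whenever $q,q'$ are close and $q_i<q'_i$.*

*Proof.* The orbit of a close pair is determined by the signs of the differences $q'_j-q_j$. By homogeneity, these signs determine the sign of $f[q']-f[q]$.

Take a small box in $A$, open in the free coordinates, whose tuples are pairwise close. Every sign vector occurs in this box, so it suffices to prove the claim there. For the same reason, and by the chain property, $f$ is not constant on the box.

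In each free coordinate, $f$ is strictly increasing throughout the box, strictly decreasing throughout it, or constant. Orient the coordinates so that $f$ is nondecreasing in each. Raising all coordinates then strictly increases $f$.

Suppose there are $t$ free positions. For each position in turn, raise it by $t\delta$ and lower all the others by $\delta$, where $\delta>0$ is small and rational. These $t$ moves together raise every coordinate by $\delta$. So one of them, say the move for position $i$, strictly increases $f$.

Only signs matter, so every move that raises coordinate $i$ and lowers all the others increases $f$. By monotonicity, so does every move that raises coordinate $i$. Let $\eta$ be the orientation chosen for that coordinate. ∎

**Lemma 13 (Publishing a message).** *Let $i$ be as in Lemma 12. Fix $q^0\in A$, and put $p=q^0_i$ and $m=f[q^0]$. Then:*

*(1) The pair $(M\cup\{m\},C\cup\{p\})$ is homogeneous.*

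*(2) The element $e_p$ is definable from $M$, $m$, and the elements $e_{q^0_j}$ at the other free positions.*

*Proof.* We may assume $\eta=1$. Let $A'=\{q\in A:q_i=p\}$. Fix a tuple $s$ from $\mathbb Q\setminus(C\cup\{p\})$ and an element $y\in\operatorname{dcl}(M\cup e_s)$. We claim that the sign of $f[q]-y$ is nonzero and is the same for all $q\in A'$.

Let $q,q'\in A'$ be close. Obtain $q^-$ and $q^+$ from $q$ by moving $p$ slightly down and up, without reaching any other entry of $q,q',s$ or any element of $C$. By homogeneity, $f[q^-]$, $f[q]$ and $f[q^+]$ compare with $y$ in the same way. By Lemma 12,
$$f[q^-]<f[q']<f[q^+].$$
So this comparison is strict, and $f[q']$ compares with $y$ in the same way. Chains of close pairs within $A'$ complete the proof of the claim.

Let $\sigma\in\Gamma_{C\cup\{p\}}$. Then
$$(m,e_s)\equiv_M(f[\sigma^{-1}q^0],e_s)\equiv_M(m,e_{\sigma s}).$$
The first equivalence uses the claim and (O1). The second applies $\sigma$ and uses the homogeneity of $(M,C)$. This proves (1).

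For (2), let $s$ list the other free entries of $q^0$. The claim shows that $m\notin\operatorname{dcl}(M\cup e_s)$, whereas $m\in\operatorname{dcl}(M\cup e_s\cup\{e_p\})$. Now apply (O2). ∎

### E.2 Proof of Theorem 7

Let $P$ be the unknown pattern. The algorithm maintains the following data, all determined by the answers it has received:

- a homogeneous pair $(M,C)$;
- $\Gamma_C$-orbits $A$ and $B$ of increasing tuples, of lengths $N$ and $N'$;
- $M$-definable maps $F$ and $G$, whose values are inputs for Alice and for Bob;
- a node $w$ of $\Pi$ and a list $\tau$ of elements of $M$.

It preserves three invariants.

**(a)** $P$ is the pattern of some $(q,r)\in A\times B$.

**(b)** For all $(q,r)\in A\times B$, we have $(F[q],G[r])\equiv_{\mathbb R}(e_q,e_r)$.

**(c)** For all $(q,r)\in A\times B$, the run of $\Pi$ on $(F[q],G[r])$ reaches $w$ with real messages $\tau$.

Initially $(M,C)=(\mathbb R,\emptyset)$, the orbits contain all increasing tuples, $F$ and $G$ are identity maps, $w$ is the root, and $\tau$ is empty.

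Suppose Alice owns $w$; Bob's case is symmetric. Her message on input $F[q]$, after the messages $\tau$, has the form $f[q]$ for an $M$-definable function $f$.

**A constant message.** Suppose $f[q]=m$ for all $q\in A$. By homogeneity this always holds at a bit node. For $\sigma\in\Gamma_C$ and a tuple $s$ from $\mathbb Q\setminus C$,
$$(m,e_s)=(f[q],e_s)\equiv_M(f[\sigma q],e_{\sigma s})=(m,e_{\sigma s}).$$
So adding $m$ to $M$ preserves homogeneity. Do so, append $m$ to $\tau$ if $w$ is a real node, and move to the appropriate child.

**A nonconstant message.** Otherwise choose $i,q^0,p,m$ as in Lemma 13, and probe $a_i$. Put $C'=C\cup\{p\}$ and $A'=\{q\in A:q_i=p\}$. Let $B'$ consist of those $r\in B$ that compare with $p$ as the answer specifies.

Invariant (a) holds for $A',B'$: take a pair that witnesses it, and move $q_i$ to $p$ by an element of $\Gamma_C$. Both $A'$ and $B'$ are $\Gamma_{C'}$-orbits. Replace $C,A,B$ by $C',A',B'$. There are two cases.

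*The probe is tied.* Add $e_p$ to $M$. The new pair is homogeneous, since every element of $\Gamma_{C'}$ fixes $p$. Keep $F$ and $G$, with $e_p$ now a parameter. Invariants (b) and (c) are unchanged. Stay at $w$ and repeat the step. Alice has one fewer free position, so this happens only finitely often.

*The probe is untied.* Put $M'=M\cup\{m\}$. By Lemma 13(1), the pair $(M',C')$ is homogeneous. By Lemma 13(2), there is an $M'$-definable function $g$ of the remaining free positions with $g[q^0]=e_p$.

Define $F'[q]$ by substituting $g[q]$ for the argument $e_p$ in $F[q]$. The map $F'$ is $M'$-definable, and $F'[q^0]=F[q^0]$. The map $G$ needs no change, because no tuple in $B'$ contains $p$.

Let $(q,r)\in A'\times B'$, and choose $\sigma\in\Gamma_{C'}$ with $\sigma q=q^0$. Homogeneity of $(M',C')$ gives
$$(F'[q],G[r])\equiv_{M'}(F'[q^0],G[\sigma r])=(F[q^0],G[\sigma r]).\tag{4}$$
On the input on the right, $\Pi$ reaches $w$ with messages $\tau$ and then sends $m$. This is a first-order statement over $M'$, so it also holds for the input on the left. Hence (c) holds at the child of $w$, with messages $(\tau,m)$.

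By (4), the old invariant (b), and (3),
$$(F'[q],G[r])\equiv_{\mathbb R}(e_{q^0},e_{\sigma r})\equiv_{\mathbb R}(e_q,e_r).$$
So (b) holds too. Continue from the child of $w$ with $M'$, $F'$ and $(\tau,m)$.

**The output.** At a leaf, output its label. Take $(q,r)$ as in (a). Reaching this leaf is a first-order property over $\mathbb R$, so by (b) and (c) the run on $(e_q,e_r)$ reaches it. By (3), its label is $\Pi(P)$.

Each untied probe moves the algorithm past a real node, so there are at most $c$ of them. ∎

### E.3 Proof of Corollary 8

Write $\Pi_\omega$ for the deterministic protocols in the distribution. Fix $P$ in the support of $\mu$, and take the limits defining $\Pi_\omega(P)$ along the integers. Applying dominated convergence once for each variable gives
$$\Pr_\omega[\Pi_\omega(P)\text{ is correct}]=\lim_{t_1\to\infty}\cdots\lim_{t_s\to\infty}\Pr_\omega[\Pi_\omega\text{ is correct on }P(t_1,\dots,t_s)]\ge\frac23 .$$
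The inequality holds because these inputs are eventually $L$-spread.

Averaging over $\mu$, we find an $\omega$ for which $\Pi_\omega(P)$ is correct with probability at least $2/3$ over $P$. Apply Theorem 7 to $\Pi_\omega$. This gives (i). Property (ii) holds because each limit is attained by a real input with pattern $P$. ∎

### E.4 Proof of Lemma 9

We may assume $L\ge2$. Expand the real field by the finitely many functions that define $\Pi$ and the samples. This structure need not be o-minimal.

Apply Ramsey's theorem and compactness to the sequence $L,L^2,\dots$, as in [EM56]. This gives an elementary extension with elements $(e_q)_{q\in\mathbb Q}$ for which $(\mathbb R,\emptyset)$ is homogeneous, $e_q\ge L$ for all $q$, and $e_{q'}\ge Le_q$ whenever $q<q'$.

Run the simulation of E.2. Bits are constant on the current orbit, as before. At an example node, probe each free position on which the example depends. Whatever the answer, restrict the orbits and add that number to $M$, as in the tied case. These steps do not use o-minimality. The example is then definable over $M$, so it is a constant message.

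At the leaf, the invariants show that the output is produced by an $L$-spread input with pattern $P$ in the extension. The existence of such an input is a first-order statement, so one also exists over $\mathbb R$. ∎
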